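\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\LSD}{\mathrm{LSD}}
\newcommand{\dyck}{\textsc{Dyck}}

\title{The Optimal Quantum Information Cost Trade-off\\ for Augmented Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the trade-off between the quantum information costs $a$ and $b$ of Alice and Bob in $t$-message protocols for Augmented Index on $n$ bits. The costs are measured on the uniform distribution over the zeros of the function, and the error is at most a constant $\epsilon<1/2$ on every input. Nayak and Touchette showed that $a\in\Omega(n/t^2)$ or $b\in\Omega(1/t^2)$. Let $\Lambda=\log(n/(1+at))$. We show that the least possible $b$ is $\Theta(\Lambda/t)$, for $t\ge4$ and $\Lambda$ above a constant. As $t$ and $\Lambda/\log\log t$ tend to infinity, the boundary of the achievable region is
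\[
\sqrt b+\sqrt{\min\{a,b\}}\;=\;(1+o(1))\,\arcsin(1-2\epsilon)\,\sqrt{2\Lambda/t}\enspace.
\]
As a consequence, blocked lopsided disjointness with $m$ blocks of size $n$ takes $(\pi^2/8+o(1))(m/t)\log n$ qubits with shared entanglement and vanishing error, when $t\to\infty$ and $t\le\min\{m,n\}^{o(1)}$. We also show that the $T$-pass quantum streaming complexity of \dyck(2), on strings of length at most $N$ with at most $m\ge2$ peaks, is $\Theta((m/T^2)\log N)$ when $T^2\le m\le N^{1/2-\Omega(1)}$.
\end{abstract}

\section{Introduction}

\subsection{Information Cost and Augmented Index}

In the Augmented Index problem, Alice holds a string $x\in\{0,1\}^n$. Bob holds an index $k\in[n]$, the prefix $x[1,k-1]$, and a guess $z$ for the next bit. They wish to compute $f_n=x_k\oplus z$. Let $\mu_0$ be the uniform distribution over the inputs on which the guess is right. A protocol that is correct on all inputs has to reveal information even under $\mu_0$, and direct sum arguments turn this into lower bounds for the OR of many instances. Magniez, Mathieu, and Nayak~\cite{MMN14} introduced this approach in order to study streaming algorithms for \dyck(2), the language of well-formed strings over two kinds of parentheses.

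For classical protocols, either Alice reveals $\Omega(n)$ bits or Bob reveals $\Omega(1)$ bits~\cite{CCKM13,JN14}. Chakrabarti and Kondapally~\cite{CK11} showed that this is one point on a curve: for every $b\ge1$, either Bob reveals $\Omega(b)$ bits or Alice reveals $n/2^{O(b)}$. A curve of the same shape holds for quantum protocols for the plain Index function under the uniform distribution~\cite{JRS09}.

Much less is known about quantum protocols under $\mu_0$. Nayak and Touchette~\cite{NT17} analyzed the quantum information cost defined in Ref.~\cite{Tou15}. They proved that with $t$ messages, Alice's cost is $\Omega(n/t^2)$ or Bob's cost is $\Omega(1/t^2)$. They deduced that $T$-pass quantum streaming algorithms for \dyck(2) need space $\Omega(\sqrt N/T^3)$ on inputs of length $N$. Their trade-off does not tell us the true dependence on $t$. Nor does it tell us whether Bob's cost must grow as Alice's cost shrinks.

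The dependence on $t$ has been studied closely for the two-bit AND function. After the bounds $\Omega(1/t^2)$~\cite{JRS03} and $\Omega(1/(t\log^8t))$~\cite{BGKMT18}, Yao and Zhou~\cite{YZ26} recently proved that its quantum information cost on the zero inputs is $\Theta(1/t)$. Their theorem concerns a fixed distribution on two bits and holds up to a constant factor. It suggests that $t^2$ may be replaced by $t$ in the trade-off above. It does not give a bound on Bob's cost that increases as Alice's decreases.

\subsection{Overview of Results}

We find the whole trade-off, and over most of its range we find the leading constant as well. Given $n$, $t$ and $\epsilon$, call a pair $(a,b)$ \emph{achievable} if some protocol $\Pi$ with at most $t$ messages computes $f_n$ with error at most $\epsilon$ on every input, and has $\QIC_{\rA\to\rB}(\Pi,\mu_0)\le a$ and $\QIC_{\rB\to\rA}(\Pi,\mu_0)\le b$. (Section~\ref{sec:prelim} has the definitions.) Throughout, $\log$ is to base $2$, and
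\[
\alpha\;=\;\arcsin(1-2\epsilon)\enspace,\qquad \Lambda\;=\;\log\frac{n}{1+at}\enspace.
\]

\begin{theorem}\label{th:main}
Fix $\epsilon\in[0,1/2)$.
\begin{enumerate}
\item There is a constant $C$ such that the following hold for all $t\ge4$. If $\Lambda\ge C$, the infimum of the $b$ for which $(a,b)$ is achievable is $\Theta(\Lambda/t)$. If $a\ge Cn/t$, then $(a,0)$ is achievable.
\item As $t,\Lambda\to\infty$, every achievable pair satisfies
\[
\sqrt b+\sqrt{\min\{a,b\}}\quad\ge\quad(1-o(1))\,\alpha\sqrt{2\Lambda/t}\enspace.
\]
If also $\Lambda/\log\log t\to\infty$, every pair that satisfies this inequality with a suitable factor $1+o(1)$ is achievable.
\item As $n,t\to\infty$, the infimum of $a+b$ over achievable pairs is $(\alpha^2+o(1))(\log n)/t$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:lower} gives the lower bound with explicit constants. By the first part, the quantum curve is the classical one with both costs divided by $t$. The second part shows a finer structure. Once $a\ge b$, Alice's cost helps Bob only through the logarithm $\Lambda$. Lowering $a$ from $b$ to zero raises Bob's cost by a factor of $4$.

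The leading constant carries over to communication. In \emph{blocked lopsided set disjointness} $\LSD_{m,n}$, Alice has a subset of $[m]\times[n]$, and Bob has one element $(i,k_i)$ from each block $\{i\}\times[n]$. They decide whether any of Bob's elements lies in Alice's set. Classical bounds for this problem underlie many data structure lower bounds~\cite{Pat11}. The quantum lower bounds we know of are $\Omega(m/t)$, from Ref.~\cite{YZ26}, and $\Omega(\sqrt m\log n)$, from the pattern matrix method~\cite{She11}.

\begin{theorem}\label{th:lsd}
Let $t\to\infty$ with $\log t\in o(\log\min\{m,n\})$. Consider $t$-message protocols for $\LSD_{m,n}$ with shared entanglement and error $o(1)$.
\begin{enumerate}
\item A total of $(\pi^2/8+o(1))(m/t)\log n$ qubits is necessary and sufficient.
\item Fix $\gamma\in(0,1)$. If Alice may send at most $mn^{1-\gamma}$ qubits, then $(\gamma\pi^2/16+o(1))(m/t)\log n$ qubits from Bob are necessary and sufficient.
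\end{enumerate}
\end{theorem}

The protocol for the first part is distributed Grover search~\cite{BCW98}, run in parallel and with superdense coding. Zalka~\cite{Zal99} showed that parallel Grover search has the optimal leading constant among query algorithms. Theorem~\ref{th:lsd} shows that for this problem it has the optimal leading constant among all communication protocols.

The growth with $\Lambda$ also yields a streaming bound with no logarithmic gap. A \emph{peak} is an opening parenthesis immediately followed by a closing one.

\begin{theorem}\label{th:dyck}
There is a constant $c>0$ such that the following holds for $T\ge1$ and $2\le m\le c\sqrt N$. Consider unidirectional $T$-pass quantum streaming algorithms that recognize \dyck(2) with error $1/3$ on strings of length at most $N$ with at most $m$ peaks. Space $\Omega((m/T^2)\log(N/m^2))$ is necessary, and space $O((1+m/T^2)\log N)$ is sufficient.
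\end{theorem}

The two bounds agree up to a constant factor when $T^2\le m\le N^{1/2-\Omega(1)}$. At the endpoint $m=\lfloor c\sqrt N\rfloor$, the lower bound is $\Omega(\sqrt N/T^2)$.

Our lower bound follows the plan of Refs.~\cite{JRS03,JN14,NT17}. We restrict the protocol to two-by-two rectangles of inputs, and predict the state on the single $1$-input from the states on the three $0$-inputs. Those works form the prediction with unitary operators given by the Uhlmann theorem. Each message then adds an error that depends on all the information revealed so far. We use operators that need not be unitary, and that change only by the information in the current message.

The \emph{Stable Transition Lemma} provides such operators. It rests on Petz's integral formula for relative entropy~\cite{Pet86}, and on the fact that the loss in each integrand under a partial trace is a squared distance between optimizers. Yao and Zhou~\cite{YZ26} use the same two facts to bound a potential function. In our version the operator acts on the purifying system and is a contraction, so that it can take the place of the Uhlmann unitary with no loss in the constant.

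The factor $\Lambda$ comes from a second step. Any particular index is a rare input for Bob. The Holevo information of a rare event is an integral over many scales, and each scale gives a transition operator. Averaging over about $\Lambda$ scales divides the squared error by $\Lambda$. The averaged operator has norm up to about $2^{\Lambda/2}$, which we can afford because Alice reveals little about any one bit. Finally, a chain rule divides the cost of each message among all the rectangles without losing a constant factor.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:red} gives the reductions behind the two applications. We develop the transition operators and a cut-and-paste lemma in Section~\ref{sec:tools}, and prove the lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:ub} contains the matching protocols for Augmented Index. The upper bounds in Theorems~\ref{th:lsd} and~\ref{th:dyck} are in the appendices.

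\section{Preliminaries}\label{sec:prelim}

All registers are finite dimensional. See Ref.~\cite{Wat18} for the standard facts used below.

\subsection{Quantum Communication Complexity}

Alice and Bob start with a shared pure state that is independent of their inputs. They apply local isometries and send messages $C_1,\dots,C_t$ alternately. Either party may speak first. At the end, one of them holds an output qubit $O$, which is measured in the standard basis. The inputs are in registers $X$ and $Y$. While $C_i$ is in transit, Alice holds $XA_i$ and Bob holds $YB_i$. A protocol is \emph{safe} if it uses $X$ and $Y$ only as controls.

\subsection{Distance and Information Measures}

For a unit vector $\psi$, we write $\psi^A$ for its reduced state on $A$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the operator norm of an operator. The angle between non-zero vectors is $\angle(u,v)=\arccos(\operatorname{Re}\langle u|v\rangle/(\norm u\norm v))$, and it satisfies the triangle inequality. If every point on the segment from $u$ to $v$ has norm at least $\kappa>0$, then projecting the segment to the unit sphere shows that
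\begin{equation}\label{eq:angle}
\angle(u,v)\quad\le\quad\norm{u-v}/\kappa\enspace.
\end{equation}

Entropy $\rH$, relative entropy $\rD$ and mutual information $\rI$ are in bits. We use the chain rule, non-negativity and data processing for $\rI(R:C|A)$, and the fact that conditioning on a classical register amounts to averaging. We have $\rI(R:C|A)\le2\log\dim C$, and $\rI(R:C|A)\le\rH(C|A)$ when $C$ is classical. For a pure state on $RACB$,
\begin{equation}\label{eq:dual}
\rI(R:C|A)\quad=\quad\rI(R:C|B)\enspace.
\end{equation}

Given unit vectors $\psi_0,\psi_1$ on $AB$ and $w\in[0,1]$, let
\[
\chi_w(A)\quad=\quad\rH\big((1-w)\psi_0^A+w\psi_1^A\big)-(1-w)\rH(\psi_0^A)-w\rH(\psi_1^A)\enspace.
\]
This is the information that $A$ carries about a bit that equals $1$ with probability $w$. Let $\mathrm F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$. The Average Encoding Theorem~\cite{KNTZ07} and the triangle inequality for Bures distance give $1-\mathrm F(\psi_0^A,\psi_1^A)\le4\chi_{1/2}(A)$. With the Uhlmann theorem, this yields the following.

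\begin{lemma}\label{lem:uhl}
There is a unitary operator $V$ on $B$ such that $\norm{\psi_1-V\psi_0}^2\le8\chi_{1/2}(A)$.
\end{lemma}

\subsection{Quantum Information Complexity}

Let the inputs be distributed as $\nu$ and purified by a register $R$. The \emph{cost} of message $i$ is
\[
\rI(R:C_i|XA_i)\quad=\quad\rI(R:C_i|YB_i)\enspace.
\]
It does not depend on the choice of purification. As in Refs.~\cite{Tou15,NT17}, and with the normalization of the latter, $\QIC_{\rA\to\rB}(\Pi,\nu)$ is the total cost of Alice's messages and $\QIC_{\rB\to\rA}(\Pi,\nu)$ is that of Bob's. Any protocol can be made safe by copying the inputs at the start, and this increases neither quantity~\cite[Proposition~9]{LT17}. So we assume that all protocols are safe.

\subsection{Quantum Streaming Algorithms}

We use the model of Ref.~\cite{NT17}. An algorithm with space $s$ keeps $s$ qubits and reads its input $T$ times from left to right. On each symbol it applies an arbitrary channel to its memory. The channel may depend on the symbol and on the number of the pass. The algorithm may also process its memory before and after each pass.

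\section{Reductions from Augmented Index}\label{sec:red}

\subsection{Reduction to \dyck(2)}

The next statement combines Lemmas~3.1 and~3.2 of the full version of Ref.~\cite{NT17}. That reduction runs the algorithm only on the strings constructed in Ref.~\cite{MMN14}, which have length at most $4mn$ and $m+1$ peaks.

\begin{lemma}[\cite{NT17}]\label{lem:reddyck}
Suppose a $T$-pass algorithm with space $s$ recognizes \dyck(2) with error $\epsilon$ on strings of length at most $4mn$ with at most $m+1$ peaks. Then $(2sT,\,2sT/m)$ is achievable for $f_n$ with $2T$ messages and error $\epsilon$.
\end{lemma}

\subsection{Reduction to Lopsided Disjointness}

The following is the usual direct sum argument~\cite{Tou15,BGKMT18}, applied to each direction separately.

\begin{lemma}\label{lem:redlsd}
Suppose $\LSD_{m,2n}$ has a $t$-message protocol with error $\epsilon$ in which Alice sends $q_\rA$ qubits and Bob sends $q_\rB$. Then $(2q_\rA/m,\,2q_\rB/m)$ is achievable for $f_n$ with $t$ messages and error $\epsilon$.
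\end{lemma}

\begin{proof}
Identify a block with $[n]\times\{0,1\}$. The element $(k,z)$ lies in $\{(c,1-x_c):c\in[n]\}$ exactly when $f_n=1$. So the protocol computes the OR of $m$ instances of $f_n$.

To solve one instance, the parties use a shared state $m^{-1/2}\sum_j\ket{jj}$ to pick a block $j$, and place the instance there. For each $i\ne j$ they share an instance drawn from $\mu_0$. Its purification $R^i$ is with Alice if $i<j$ and with Bob if $i>j$. The error is at most $\epsilon$.

Suppose the given instance is drawn from $\mu_0$ and purified by $R^j$. Then the state of the simulated protocol is the same for every $j$. Let $C$ be a message, and let $\hat A$ be Alice's registers in the simulated protocol. The cost of $C$ is
\[
\frac1m\sum_j\rI(R^j:C\,|\,\hat AR^1\cdots R^{j-1})\;=\;\frac1m\,\rI(R^1\cdots R^m:C\,|\,\hat A)\;\le\;\frac2m\log\dim C\enspace.\qedhere
\]
\end{proof}

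\section{Key Technical Tools}\label{sec:tools}

\subsection{Stable Transition Lemma}

Let $\psi$ be a unit vector on $AB$ and $\phi$ a unit vector on $AB'$. Put $\rho=\psi^A$ and $\sigma=\phi^A$, and assume that the support of $\rho$ lies in that of $\sigma$. Define an operator from $B$ to $B'$ by
\begin{equation}\label{eq:J}
J^B(\psi,\phi)\quad=\quad\int_{-\infty}^{\infty}\Tr_A\!\left[\sigma^{-1/2-\mathrm iy}\,\ket\phi\!\bra\psi\,\rho^{-1/2+\mathrm iy}\right]\frac{\pi\,dy}{2\cosh^2(\pi y)}\enspace,
\end{equation}
where powers are taken on the supports. The weight is the logistic probability density, whose characteristic function is $\omega\mapsto(\omega/2)/\sinh(\omega/2)$. The same density occurs in the universal recovery maps of Ref.~\cite{JRSWW18}.

\begin{lemma}[Stable Transition]\label{lem:stable}
The operator $J^B=J^B(\psi,\phi)$ has the following properties.
\begin{enumerate}
\item $\norm{J^B}\le1$.
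\item For isometries $U,W,W'$ on $A,B,B'$, we have $J^B\big((U\otimes W)\psi,(U\otimes W')\phi\big)=W'J^BW^\dagger$.
\item $\norm{\phi-J^B\psi}^2\le(\ln2)\,\rD(\psi^A\|\phi^A)$.
\item Let $\psi$ be on $ACB$ and $\phi$ on $ACB'$, with the support condition holding on $AC$. Let $J^B$ and $J^{CB}$ be the operators for the partitions $AC|B$ and $A|CB$. Then
\[
\norm{(J^B-J^{CB})\psi}^2\quad\le\quad(\ln2)\left[\rD(\psi^{AC}\|\phi^{AC})-\rD(\psi^A\|\phi^A)\right]\enspace.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part~2 follows from Eq.~\eqref{eq:J}. For the rest, take Schmidt decompositions $\psi=\sum_i\sqrt{p_i}\ket{a_i}\ket{b_i}$ and $\phi=\sum_j\sqrt{q_j}\ket{a'_j}\ket{b'_j}$, and let $c_{ji}=\langle a_i|a'_j\rangle$. The partial trace in Eq.~\eqref{eq:J} equals $\sum_{i,j}(p_i/q_j)^{\mathrm iy}c_{ji}\ket{b'_j}\!\bra{b_i}$. The matrix $(c_{ji})$ is a submatrix of a unitary matrix, and here it is multiplied on both sides by diagonal unitary matrices. So $J^B$ is an average of contractions, which proves Part~1. Evaluating the integral gives
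\begin{equation}\label{eq:Jentries}
J^B\quad=\quad\sum_{i,j}\sqrt{p_iq_j}\;\frac{\ln(p_i/q_j)}{p_i-q_j}\;c_{ji}\,\ket{b'_j}\!\bra{b_i}\enspace,
\end{equation}
where the fraction is read as $1/p_i$ if $p_i=q_j$.

For $u>0$ and an operator $Z$ from $B$ to $B'$, let
\[
\Phi_u(Z)\quad=\quad\norm{\phi-Z\psi}^2+u^{-1}\norm{\psi-Z^\dagger\phi}^2\enspace.
\]
With $z_{ji}=\bra{b'_j}Z\ket{b_i}$, we have
\[
\Phi_u(Z)\;\ge\;1+\frac1u+\sum_{i,j}\left[\Big(p_i+\frac{q_j}u\Big)|z_{ji}|^2-2\Big(1+\frac1u\Big)\sqrt{p_iq_j}\,\operatorname{Re}(\overline{c_{ji}}z_{ji})\right],
\]
with equality if $Z=\sum z_{ji}\ket{b'_j}\!\bra{b_i}$. Hence $\Phi_u$ is minimized by
\[
Z_u\quad=\quad\sum_{i,j}\frac{(1+u)\sqrt{p_iq_j}}{up_i+q_j}\;c_{ji}\,\ket{b'_j}\!\bra{b_i}\enspace.
\]
To evaluate the minimum, extend $(a_i)$ to an orthonormal basis, with $p_i=0$ for the new vectors. Then $\sum_{i,j}|c_{ji}|^2q_j=1$, and the support condition gives $\sum_j|c_{ji}|^2=1$ whenever $p_i>0$. Therefore
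\[
\Phi_u(Z_u)\;=\;\sum_{i,j}|c_{ji}|^2\left[q_j+\frac{p_i}u-\frac{(1+u)^2p_iq_j}{u(up_i+q_j)}\right]\;=\;\sum_{i,j}|c_{ji}|^2\,\frac{(p_i-q_j)^2}{up_i+q_j}\enspace.
\]
Let $\mathbb E_u$ denote expectation under the density $(1+u)^{-2}$ on $(0,\infty)$. Partial fractions give
\[
\mathbb E_u\,\frac{1+u}{up+q}=\frac{\ln(p/q)}{p-q}\enspace,\qquad
\mathbb E_u\,\frac{(p-q)^2}{up+q}=p\ln\frac pq-p+q\enspace.
\]
Comparing with Eq.~\eqref{eq:Jentries} and with the definition of relative entropy, we obtain
\begin{equation}\label{eq:avg}
\mathbb E_uZ_u=J^B\enspace,\qquad\mathbb E_u\Phi_u(Z_u)=(\ln2)\,\rD(\rho\|\sigma)\enspace.
\end{equation}
Part~3 follows, since $\norm{\phi-J^B\psi}^2\le\mathbb E_u\norm{\phi-Z_u\psi}^2\le\mathbb E_u\Phi_u(Z_u)$ by convexity.

For Part~4, let $Z_u^B$ and $Z_u^{CB}$ be the minimizers for the two partitions. The quantity $\Phi_u(Z)$ is the squared distance from the fixed point $(\phi,\psi/\sqrt u)$ to the point $(Z\psi,Z^\dagger\phi/\sqrt u)$. As $Z$ ranges over the operators from $CB$ to $CB'$, the latter point ranges over a real subspace. The operator $Z_u^{CB}$ gives the orthogonal projection onto this subspace, and $\mathbb I^C\otimes Z_u^B$ gives another point in it. By the Pythagorean theorem,
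\[
\norm{(Z_u^B-Z_u^{CB})\psi}^2\quad\le\quad\Phi_u(Z_u^B)-\Phi_u(Z_u^{CB})\enspace.
\]
Take expectations, and use convexity and Eq.~\eqref{eq:avg}.
\end{proof}

\subsection{Transition to a Rare Input}

The next lemma replaces relative entropy, which may be infinite, by Holevo information. It also lets us buy a smaller error with a larger operator norm.

\begin{lemma}\label{lem:rare}
Let $0<w\le\lambda<1$. To each pair of unit vectors $\psi_0,\psi_1$ on $AB$ we may assign an operator $L^B$ on $B$ so that the following hold.
\begin{enumerate}
\item $\norm{L^B}\le\lambda^{-1/2}$.
\item For isometries $U$ on $A$ and $W_0,W_1$ on $B$, the pair $(U\otimes W_0)\psi_0$, $(U\otimes W_1)\psi_1$ is assigned $W_1L^BW_0^\dagger$.
\item $\displaystyle\norm{\psi_1-L^B\psi_0}^2\le\frac{\chi_w(A)}{w\log(1/\lambda)}$.
\item For vectors on $ACB$, $\displaystyle\ \norm{(L^B-L^{CB})\psi_0}^2\le\frac{\chi_w(AC)-\chi_w(A)}{w\log(1/\lambda)}$.
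\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in(0,1)$, let $\phi_s=\sqrt{1-s}\,\psi_0\otimes\ket0+\sqrt s\,\psi_1\otimes\ket1$, where the new qubit is adjoined to $B$. Its reduced state is $\phi_s^A=(1-s)\psi_0^A+s\psi_1^A$. Differentiating $\chi_s=\chi_s(A)$ gives
\[
\chi'_s\;=\;-\Tr\big[(\psi_1^A-\psi_0^A)\log\phi_s^A\big]+\rH(\psi_0^A)-\rH(\psi_1^A)\enspace.
\]
So $\chi_s-s\chi_s'=\rD(\psi_0^A\|\phi_s^A)$, that is, $(\chi_s/s)'=-\rD(\psi_0^A\|\phi_s^A)/s^2$. Since $\chi_1=0$,
\begin{equation}\label{eq:scales}
\frac{\chi_w(A)}w\quad=\quad\int_w^1\rD(\psi_0^A\|\phi_s^A)\,\frac{ds}{s^2}\enspace.
\end{equation}
Define
\[
L_s^B=s^{-1/2}\,\bra1J^B(\psi_0,\phi_s)\enspace,\qquad L^B=\frac1{\ln(1/\lambda)}\int_\lambda^1L_s^B\,\frac{ds}s\enspace.
\]
The operator $L^B$ is an average of operators of norm at most $\lambda^{-1/2}$, which gives Part~1. Part~2 follows from Lemma~\ref{lem:stable} with $W=W_0$ and $W'=W_0\otimes\ket0\!\bra0+W_1\otimes\ket1\!\bra1$.

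Since $\bra1\phi_s=\sqrt s\,\psi_1$, Lemma~\ref{lem:stable} also gives
\begin{align*}
\norm{\psi_1-L_s^B\psi_0}^2&\;\le\;\frac{\ln2}s\,\rD(\psi_0^A\|\phi_s^A)\enspace,\\
\norm{(L_s^B-L_s^{CB})\psi_0}^2&\;\le\;\frac{\ln2}s\left[\rD(\psi_0^{AC}\|\phi_s^{AC})-\rD(\psi_0^A\|\phi_s^A)\right]\enspace.
\end{align*}
Average these over $s$ using convexity. The right-hand sides are non-negative, so we may enlarge the range of integration from $[\lambda,1]$ to $[w,1]$. Parts~3 and~4 now follow from Eq.~\eqref{eq:scales}, applied to $A$ and to $AC$.
\end{proof}

\subsection{A Sharp Cut-and-Paste Lemma}\label{sec:cp}

Consider a $t$-message protocol in which Alice's isometries depend on a bit $p$ and Bob's on a bit $q$. In this subsection, $A_i$ and $B_i$ denote all the registers of the two parties other than these bits. Fix $w\in(0,1)$. For every message $i$, in either direction, define
\begin{align*}
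f_i&\;=\;\rI(Q:C_i|A_i)&&\text{when $p=0$ and $\Pr[Q=1]=w$}\enspace,\\
g_i&\;=\;\rI(P:C_i|B_i)&&\text{when $q=0$ and $P$ is uniform}\enspace.
\end{align*}
If Alice holds the output, define $g_{t+1}$ in the same way with $C_{t+1}=O$. Otherwise let $g_{t+1}=0$. Let $F$ be the sum of the $f_i$ over Bob's messages. Let $F'$ and $G$ be the sums of the $f_i$ and of the $g_i$ over Alice's messages, for $i\le t$.

Alice's information about $Q$ starts at zero and is unchanged by local isometries. It rises by $f_i$ when she receives $C_i$ and falls by $f_i$ when she sends $C_i$. This is the information flow argument of Ref.~\cite{LT17}. It shows that her information never exceeds $F$, and that $F'\le F$. Likewise, Bob's information about $P$ never exceeds $G$, and the $g_i$ for Bob's messages sum to at most $G$.

\begin{lemma}[Sharp Cut-and-Paste]\label{lem:cp}
Suppose the protocol computes $p\wedge q$ with error at most $\epsilon$ on every input. Let $\tau=\sqrt{(t+1)/2}+5$. For all $\lambda\in[w,1)$ and $\eta\in(0,1]$,
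\[
\alpha\quad\le\quad2^{\eta/2}\,\tau\,\frac{\sqrt F+\sqrt{F'}}{\sqrt{w\log(1/\lambda)}}\;+\;\frac{2\sqrt{tG}+22\sqrt{G+g_{t+1}}}{\sqrt{\eta\lambda}}\enspace.
\]
\end{lemma}

\begin{proof}
View the protocol as a sequence of steps, each of which is a local isometry or the transfer of a register. Between steps, every register belongs to one of the parties. Let $\psi_{pq}$ be the state at such a moment on input $(p,q)$. Lemma~\ref{lem:rare} gives two operators:
\begin{itemize}
\item $L_\rB$ on Bob's registers, for the pair $\psi_{00},\psi_{01}$ and parameters $(w,\lambda)$;
\item $L_\rA$ on Alice's registers, for the pair $\psi_{00},\psi_{10}$ and parameters $(1/2,2^{-\eta})$.
\end{itemize}
Our prediction for $\psi_{11}$ is the vector $v=L_\rA L_\rB\psi_{00}$. At the start all four states are equal, and Part~3 of the lemma gives $v=\psi_{11}$.

\emph{Local isometries.} Suppose Alice applies $U_p$. By Part~2, $L_\rA$ becomes $U_1L_\rA U_0^\dagger$ and $L_\rB$ is unchanged. So $v$ becomes $U_1v$, just as $\psi_{11}$ becomes $U_1\psi_{11}$. The same holds for Bob. These steps preserve $\angle(v,\psi_{11})$.

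\emph{Transfers.} Let $L_\rA,L_\rB$ be the operators when Alice holds $C_i$, and $L'_\rA,L'_\rB$ those when Bob holds it. The operator $L_\rB$ acts only on $B_i$, so it commutes with both $L_\rA$ and $L'_\rA$. Thus
\[
L'_\rA L'_\rB-L_\rA L_\rB\quad=\quad L'_\rA(L'_\rB-L_\rB)+L_\rB(L'_\rA-L_\rA)\enspace.
\]
By Parts~1 and~4, a transfer of $C_i$ in either direction moves $v$ by at most
\[
d_i\quad=\quad2^{\eta/2}\sqrt{\frac{f_i}{w\log(1/\lambda)}}+\sqrt{\frac{2g_i}{\eta\lambda}}\enspace.
\]

\emph{The prediction is close to a state with output $0$.} At any moment, Lemma~\ref{lem:uhl} gives a unitary $V$ on Alice's registers with $\norm{\psi_{10}-V\psi_{00}}^2\le8(G+g_{t+1})$. At the end we may choose $V$ so that it does not act on $O$. Indeed, $O$ and Bob's registers together carry at most $G+g_{t+1}$ bits about $P$. We have
\[
v-V\psi_{01}\quad=\quad V(L_\rB\psi_{00}-\psi_{01})+L_\rB(L_\rA-V)\psi_{00}\enspace.
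\]
Part~3 bounds the first term, and also gives $\norm{L_\rA\psi_{00}-\psi_{10}}^2\le2G/\eta$. As $\sqrt2+\sqrt8=\sqrt{18}$,
\[
\norm{v-V\psi_{01}}\quad\le\quad\delta\;:=\;\sqrt{\frac F{w\log(1/\lambda)}}+\sqrt{\frac{18(G+g_{t+1})}{\eta\lambda}}\enspace.
\]
In particular, $\norm v\ge1-\delta$ at every moment.

\emph{Adding up the angles.} Suppose $\delta<1/2$. Since $f_i\le F$ and $g_i\le G$, we have $d_i\le2\delta$. So every point on the segment between two consecutive values of $v$ in a transfer has norm at least $1-2\delta$. The same is true of the segment from the final $v$ to $V\psi_{01}$. By Eq.~\eqref{eq:angle}, at the end of the protocol
\[
\angle(\psi_{11},V\psi_{01})\quad\le\quad\Big(\delta+\sum_{i\le t}d_i\Big)\Big/(1-2\delta)\enspace.
\]
Measuring $O$ gives $1$ with probability at least $1-\epsilon$ on $\psi_{11}$, and at most $\epsilon$ on $V\psi_{01}$. So these two unit vectors have overlap at most $2\sqrt{\epsilon(1-\epsilon)}=\cos\alpha$, and the angle between them is at least $\alpha$. Since $1+2\alpha\le5$, we get
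\[
\alpha\quad\le\quad5\delta+\sum_{i\le t}d_i\enspace.
\]
This also holds when $\delta\ge1/2$, because $\alpha\le\pi/2$.

Each party sends at most $(t+1)/2$ messages. By the Cauchy--Schwarz inequality, $\sum_{i\le t}\sqrt{f_i}\le\sqrt{(t+1)/2}\,(\sqrt F+\sqrt{F'})$ and $\sum_{i\le t}\sqrt{2g_i}\le2\sqrt{tG}$. The lemma follows, as $5\sqrt{18}<22$.
\end{proof}

\section{QIC Lower Bound for Augmented Index}\label{sec:lb}

\subsection{Relating the rectangles to QIC}

Let $\Pi$ compute $f_n$ with error at most $\epsilon$ on every input. For $\ell\in\{2,\dots,n\}$ and $z\in\{0,1\}$, we define a protocol $\Pi_{\ell,z}$ on input bits $p,q$.

For each $j\ne\ell$, the qubit $X_j$ starts in the state $(\ket{00}+\ket{11})/\sqrt2$ with a qubit $R_j$. Alice holds $X$ and $R_{>\ell}$, and Bob holds $R_{<\ell}$. Alice sets $X_\ell=z\oplus p$. Bob uses the string $x[1,\ell-1]$ in $R_{<\ell}$ as a control, and prepares registers $R_KY$ in the state
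\[
\frac1{\sqrt{\ell-1}}\sum_{k<\ell}\ket k\,\ket{k,x[1,k-1],x_k}\quad\text{if }q=0\enspace,\qquad
\ket\ell\,\ket{\ell,x[1,\ell-1],z}\quad\text{if }q=1\enspace.
\]
They then run $\Pi$. Every input in the superposition has $f_n=p\wedge q$. Since $\Pi$ is safe, $\Pi_{\ell,z}$ computes $p\wedge q$ with error at most $\epsilon$.

Let $f_i^{\ell,z}$ and $g_i^\ell$ be the quantities of Section~\ref{sec:cp} for $\Pi_{\ell,z}$, with $w=1/\ell$. The second of these does not depend on $z$.

\begin{lemma}\label{lem:chain}
The cost of message $i$ of $\Pi$ under $\mu_0$ is at least
\[
\frac1n\sum_{\ell=2}^n\left[\ell\cdot\frac{f_i^{\ell,0}+f_i^{\ell,1}}2+(\ell-1)\,g_i^\ell\right]\enspace.
\]
\end{lemma}

\begin{proof}
Let $R=R_KR_1\cdots R_n$. Let $\Psi_\ell$ be the pure state while $C=C_i$ is in transit, when $\Pi$ is run on
\[
(\ell\,2^n)^{-1/2}\sum_{k\le\ell}\sum_x\ket{k,x}^R\,\ket x^X\,\ket{k,x[1,k-1],x_k}^Y\enspace.
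\]
Write $\hat A=XA_i$, and define
\[
\Gamma_\ell\quad=\quad\rI(R_KR_{\le\ell}:C\,|\,\hat AR_{>\ell})_{\Psi_\ell}\enspace.
\]
The cost of the message is $\Gamma_n$.

In $\Psi_\ell$, measure whether $R_K$ contains $\ell$, and record the answer in a bit $Q$. With probability $1-1/\ell$ we get $Q=0$ and the state $\Psi_{\ell-1}$. By data processing, the chain rule and non-negativity,
\[
\Gamma_\ell\quad\ge\quad\rI(Q:C\,|\,\hat AR_{>\ell})+\Big(1-\frac1\ell\Big)\,\rI(R_KR_{\le\ell}:C\,|\,\hat AR_{>\ell})_{\Psi_{\ell-1}}\enspace.
\]
In the first term $R_\ell$ is traced out, so $X_\ell$ is a uniform classical bit independent of $Q$. Given $X_\ell=z$ and $Q=q$, the state is that of $\Pi_{\ell,z}$ on input $(0,q)$. So the first term equals $(f_i^{\ell,0}+f_i^{\ell,1})/2$.

By the chain rule and Eq.~\eqref{eq:dual}, the information in the second term equals
\[
\rI(R_\ell:C\,|\,\hat AR_{>\ell})_{\Psi_{\ell-1}}+\Gamma_{\ell-1}\quad=\quad\rI(R_\ell:C\,|\,YB_iR_KR_{<\ell})_{\Psi_{\ell-1}}+\Gamma_{\ell-1}\enspace.
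\]
Measuring $R_\ell$ in $\Psi_{\ell-1}$ leaves the state of $\Pi_{\ell,0}$ on input $(p,0)$, where $p$ is the uniformly distributed outcome. So this expression is at least $g_i^\ell+\Gamma_{\ell-1}$. We have shown that
\[
\ell\,\Gamma_\ell-(\ell-1)\Gamma_{\ell-1}\quad\ge\quad\ell\cdot\frac{f_i^{\ell,0}+f_i^{\ell,1}}2+(\ell-1)\,g_i^\ell\enspace.
\]
Sum over $\ell$, and use $\Gamma_1\ge0$.
\end{proof}

\subsection{Lower bound on QIC}

\begin{theorem}\label{th:lower}
Let $\epsilon\in[0,1/2)$ and $t\ge1$. If $(a,b)$ is achievable and $\Lambda\ge32$, then
\[
\Big(\sqrt{(t+1)/2}+5\Big)\Big(\sqrt b+\sqrt{\min\{a,b\}}\Big)\quad\ge\quad\Big(\alpha-\frac{50}\Lambda\Big)\sqrt{\Lambda-5\log\Lambda}\enspace.
\]
\end{theorem}

\begin{proof}
Take $\eta=1/\Lambda$ and $\lambda=\Lambda^42^{-\Lambda}<1$. Since $n\ge2^\Lambda$, we have $\eta n\ge1$ and $\lambda\ge1/(\eta n)$. Choose a uniform bit $z$, and choose $\ell$ uniformly among the integers with $\eta n+1\le\ell\le n$. There are at least $(1-2\eta)n\ge n/2$ such integers, and each has $w=1/\ell\le\lambda$. So Lemma~\ref{lem:cp} applies to $\Pi_{\ell,z}$.

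Sum Lemma~\ref{lem:chain} over Bob's messages, and separately over Alice's. Together with $F'\le F$, this gives
\[
\mathbb E\,\frac Fw\le\frac b{1-2\eta}\enspace,\qquad
\mathbb E\,\frac{F'}w\le\frac{\min\{a,b\}}{1-2\eta}\enspace,\qquad
\mathbb E\,G\le\frac{2a}{\eta n}\enspace.
\]
If Alice holds the output, apply Lemma~\ref{lem:chain} to $O$ as though she sent it to Bob. Its cost is at most $2$. So in either case $\mathbb E\,g_{t+1}\le4/(\eta n)$, and $\mathbb E(G+g_{t+1})\le4(1+at)/(\eta n)$.

Now average Lemma~\ref{lem:cp} over $\ell$ and $z$, using the concavity of the square root. We get
\[
\alpha\quad\le\quad\frac{\tau\big(\sqrt b+\sqrt{\min\{a,b\}}\big)}{\sqrt{2^{-\eta}(1-2\eta)\log(1/\lambda)}}+(2\sqrt2+44)\sqrt{\frac{1+at}{\eta^2\lambda n}}\enspace.
\]
The last square root equals $1/\Lambda$. Moreover,
\[
2^{-\eta}(1-2\eta)\log(1/\lambda)\;\ge\;(1-3/\Lambda)(\Lambda-4\log\Lambda)\;\ge\;\Lambda-5\log\Lambda\enspace.
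\]
The theorem follows.
\end{proof}

All the lower bounds in the introduction follow from this inequality.

\paragraph{Theorem~\ref{th:main}.}
For $\Lambda\ge32$ we have $\Lambda-5\log\Lambda\ge\Lambda/5$. So $b\in\Omega(\Lambda/t)$ once $\Lambda\ge100/\alpha$, as Part~1 requires. The bound in Part~2 is immediate. For Part~3 we may assume $at\le\alpha^2\log n$, so that $\Lambda=(1-o(1))\log n$. Then use
\begin{equation}\label{eq:sum}
a+b\quad\ge\quad\tfrac12\big(\sqrt b+\sqrt{\min\{a,b\}}\big)^2\enspace.
\end{equation}

\paragraph{Theorem~\ref{th:lsd}.}
Apply Lemma~\ref{lem:redlsd} with $\lfloor n/2\rfloor$ in place of $n$. Error $o(1)$ means $\alpha=\pi/2-o(1)$. Provided that $\Lambda\to\infty$, Theorem~\ref{th:lower} gives
\[
\sqrt{q_\rB}+\sqrt{\min\{q_\rA,q_\rB\}}\;\ge\;\Big(\frac\pi2-o(1)\Big)\sqrt{\frac{m\Lambda}t}\enspace,\qquad\text{where }\Lambda=\log\frac{\lfloor n/2\rfloor}{1+2q_\rA t/m}\enspace.
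\]
In Part~1 we may assume $q_\rA\le2(m/t)\log n$. Then $\Lambda=(1-o(1))\log n$, and we conclude as in Eq.~\eqref{eq:sum}. In Part~2 we have $\Lambda\ge(\gamma-o(1))\log n$, and the left-hand side is at most $2\sqrt{q_\rB}$.

\paragraph{Theorem~\ref{th:dyck}.}
Let $u=N/m^2\ge1/c^2$. We may assume $sT^2\le m\log u$. Apply Lemma~\ref{lem:reddyck} with $m-1$ in place of $m$ and with $n=\lfloor N/(4m)\rfloor$. Then $1+at\le5m\log u$. If $c$ is small enough, $\Lambda\ge\log(u/(40\log u))\ge\frac12\log u$, and this exceeds the constant $C$. So $2sT/(m-1)\in\Omega((\log u)/T)$, as claimed.

\section{Matching Protocols for Augmented Index}\label{sec:ub}

We give three protocols. In each, Bob speaks first and keeps a qubit $S$ that he measures at the end. All conditional steps are performed coherently. We write $e(\theta)=\cos\theta\ket0+\sin\theta\ket1$. The states $e(\theta)$ and $e(\theta+\alpha)$ can be told apart with error $(1-\sin\alpha)/2=\epsilon$ on each.

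The idea of asking a question with small amplitude many times comes from a protocol for AND that Ref.~\cite{BGKMT18} attributes to Jain, Radhakrishnan, and Sen. The idea of absorbing that amplitude on the $0$-inputs comes from interaction-free measurement~\cite{EV93,KWHZK95}.

\subsection{Direct queries}

\begin{lemma}\label{lem:direct}
Let $r\ge2$ and $\theta\ge\theta'\ge0$, with $r(\theta+\theta')=\alpha$. Then $(r\theta'^2\log n,\;r\theta^2\log n)$ is achievable with $2r$ messages and error $\epsilon$.
\end{lemma}

\begin{proof}
Let $\kappa=\tan\theta'/\tan\theta\in[0,1]$. The qubit $S$ starts in $e(\theta)$, and the parties repeat the following $r$ times.
\begin{enumerate}
\item If Bob has not stopped and $S=1$, he sends $(k,z)$. Otherwise he sends a blank symbol $\bot$.
\item Alice takes a fresh register in state $\ket\bot$. If the message is $(k,z)$ with $x_k\ne z$, she applies the phase $-1$. If it is $(k,z)$ with $x_k=z$, she applies
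\[
\ket{k,z}\ket\bot\;\mapsto\;\kappa\ket{k,z}\ket\bot+\sqrt{1-\kappa^2}\,\ket\bot\ket{k,z}\enspace.
\]
She returns the message register and keeps the other one.
\item If Bob sent $(k,z)$ and receives $\bot$, he records that he has stopped in this round. His registers now determine the message, and he erases it. If he has not stopped, he applies the reflection $e(\varphi)\mapsto e(\theta+\theta'-\varphi)$ to $S$.
\end{enumerate}
On a $0$-input, in the branch where Bob does not stop, the exchange maps $e(\theta)$ to a multiple of $e(\theta')$. The reflection restores $e(\theta)$. On a $1$-input he never stops, and a round maps $e(\varphi)$ to $e(\varphi+\theta+\theta')$. The final state is then $e(\theta+\alpha)$. Bob outputs $0$ if he has stopped, and otherwise distinguishes the two states. The error is at most $\epsilon$.

Under $\mu_0$, none of the amplitudes depend on the input. Consider the moment when Alice receives a message, or the end of a round. Bob's registers then determine whether she holds the pair $(k,z)$, and in which register. Once they are traced out, this location is a classical variable that is known to Alice and independent of $RX$. The pair itself is classical, has entropy $\log n$ given $X$, and is determined by $RX$. So the mutual information between $R$ and Alice's registers is
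\[
\rI(R:X)+\Pr[\text{Alice holds the pair}]\cdot\log n\enspace,
\]
where the first term does not change during the protocol. The cost of Bob's message is the increase in this quantity, at most $\sin^2\theta\,\log n$. The cost of Alice's reply is the decrease, at most $\kappa^2\sin^2\theta\,\log n\le\sin^2\theta'\,\log n$.
\end{proof}

\subsection{Queries hidden among decoys}

Bob can lower his cost by hiding his index among random ones. Given $\theta$ and $\beta\ge0$, let $p=\sin^2\theta$ and $\delta=p\,2^{-\beta}$. In a \emph{decoy step}, Bob sends an $n$-qubit register $M$. The qubit $M_k$ is a copy of $S$ in the standard basis. Every other qubit $M_c$ is half of a fresh pair $\sqrt{1-\delta}\ket{00}+\sqrt\delta\ket{11}$, whose other half he keeps.

Suppose that on every $0$-input, $S$ is in the pure state $e(\theta)$ before the step. Trace out Bob's registers. Then $M$ and the index $K$ are classical, and given $K$, the string $M$ is independent of all the remaining registers. So the step costs
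\begin{equation}\label{eq:decoy}
\rH(M|XA_i)-\rH(M|K)\;\le\;\rI(K:M)\;\le\;\rD\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\delta)\big)\;\le\;p\beta\enspace.
\end{equation}
The second inequality compares the distribution of $M$ given $K$ with $n$ independent $\mathrm{Ber}(\delta)$ bits.

\begin{lemma}\label{lem:decoy}
Fix $\epsilon\in[0,1/2)$, and let $r\ge1$ and $0\le\beta\le\log n$. With $2r$ messages and error $\epsilon$, we can achieve $b=\alpha^2\beta/(4r)$ and $a\in O\big(n2^{-\beta}(\beta+\log2r)/r\big)$.
\end{lemma}

\begin{proof}
Let $\theta=\alpha/(2r)$, and start $S$ in $e(\theta)$. In each of $r$ rounds, Bob makes a decoy step. Alice applies the phase $(-1)^{\sum_cx_cM_c}$ and returns $M$. Bob applies $(-1)^{zM_k}$, erases $M_k$ using $S$, and sets the decoys aside. He then reflects $S$ about $e(\theta)$.

For a fixed input, the decoys are never entangled with $S$. On a $0$-input, $S$ stays in $e(\theta)$. On a $1$-input, each round rotates it by $2\theta$, so it ends in $e(\theta+\alpha)$.

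By Eq.~\eqref{eq:decoy}, Bob's cost is at most $r\theta^2\beta$. Alice's reply is classical once Bob's copy of it is traced out, so its cost is at most $\rH(M)$. Each bit of $M$ equals $1$ with probability at most $\delta+p/n\le2\delta\le1$. Hence $\rH(M)\le2n\delta\log(\mathrm e/(2\delta))$. The bound on $a$ follows, since $\delta\in\Theta(2^{-\beta}/r^2)$.
\end{proof}

The last protocol uses twice as many messages, and removes the logarithmic factor from Alice's cost.

\begin{lemma}\label{lem:zeno}
Let $r\ge1$ and $\beta\ge0$. Then $\big(\pi^2n2^{-\beta}/(4r),\;\pi^2\beta/(4r)\big)$ is achievable with $4r$ messages and no error.
\end{lemma}

\begin{proof}
Let $\theta=\pi/(2r)$, and start $S$ in $\ket0$. The parties repeat the following $r$ times.
\begin{enumerate}
\item Bob rotates $S$ by $\theta$ and makes a decoy step.
\item Alice keeps $M$ and sends $W\in\{0,1,\bot\}^n$. Here $W_c=x_c$ if $M_c=1$, and $W_c=\bot$ otherwise.
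\item Bob keeps $W$, and flips $S$ if $W_k=z$. He sends $k$ if $W_k=1-z$, and $\bot$ otherwise.
\item If Alice receives an index $c$, she flips $M_c$. She returns the message. Controlled on $S=1$, Bob resets the message from $k$ to $\bot$, and $W_k$ from $1-z$ to $\bot$.
\end{enumerate}
On a $1$-input, the last step removes every trace of the value of $S$. So the rotations add up, and $S$ ends in $\ket1$. On a $0$-input, Step~3 returns $S$ to $\ket0$ in every round. Bob outputs the value of $S$.

Under $\mu_0$, the messages in Steps~3 and~4 are always $\bot$ and cost nothing. Step~1 costs at most $\theta^2\beta$, by Eq.~\eqref{eq:decoy}. In Step~2, $W$ is classical once Alice's registers are traced out, and Bob holds $Y$ and a copy of $M$. These determine $W_k$, so the step costs at most $\rH(W|MY)\le(n-1)\delta\le n\theta^22^{-\beta}$.
\end{proof}

\subsection{Completing the trade-off}

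It remains to prove the upper bounds in Theorem~\ref{th:main}.

For Part~1, take $r=\lfloor t/4\rfloor\ge t/7$ in Lemma~\ref{lem:zeno}. This achieves $(18n2^{-\beta}/t,\,18\beta/t)$. The choice $\beta=0$ gives $(18n/t,0)$. If $at\ge1$, the choice $\beta=\Lambda+6$ keeps Alice's cost below $a$. If $at<1$, then $\Lambda\ge\log n-1$, and we use Lemma~\ref{lem:direct} with $r=\lfloor t/2\rfloor$ and $\theta'=0$.

For Part~2, let $r=\lfloor t/2\rfloor$ and $\beta=\Lambda+\log(\Lambda+\log t)+C'$, for a large constant $C'$. By hypothesis, $\beta=(1+o(1))\Lambda$. We show that $(a,b)$ is achievable whenever
\[
\sqrt b+\sqrt{\min\{a,b\}}\quad\ge\quad\alpha\sqrt{\beta/r}\enspace.
\]
If $\beta\ge\log n$, use Lemma~\ref{lem:direct} with $\theta$ and $\theta'$ proportional to $\sqrt b$ and $\sqrt{\min\{a,b\}}$. Otherwise use Lemma~\ref{lem:decoy}. Bob's cost is then $\alpha^2\beta/(4r)\le b$. Alice's cost is at most $(1+at)/(2t)$ if $C'$ is large enough. This is at most $a$, because $1+at=n2^{-\Lambda}>2^{\beta-\Lambda}\ge2$.

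For Part~3, take $r=\lfloor t/2\rfloor$ and $\theta=\theta'$ in Lemma~\ref{lem:direct}. This completes the proof.

We have not determined the leading constant when $t$ is bounded or when $\Lambda\in O(\log\log t)$. For $t\ge4$ and $\Lambda\ge C$, Part~1 gives the answer there up to a constant factor.

\appendix

\section{Protocols for Lopsided Disjointness}

We prove the upper bounds in Theorem~\ref{th:lsd}. Call block $i$ \emph{marked} if $(i,k_i)$ lies in Alice's set. Let $r=\lfloor(t-1)/2\rfloor$, $g=\lfloor(4r/\pi)^2\rfloor$ and $h=\lceil m/g\rceil$.

\paragraph{The search.}
The parties add unmarked blocks until there are $gh$ in all. They use shared randomness to split the blocks into $h$ groups of size $g$. In all groups in parallel, Bob runs $r$ Grover iterations to look for a marked block, and then measures. He sends Alice his elements in the $h$ blocks so found, and in $h$ further blocks sampled with shared randomness. She reports an intersection if one of these elements lies in her set. This takes $2r+1\le t$ messages, and never errs on disjoint sets.

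If at least $gr$ blocks are marked, the sample misses them all with probability at most $\mathrm e^{-r}$. Otherwise, fix one marked block. It is the only marked block in its group, except with probability $O(g^2r/m)\subseteq o(1)$. In that case the search finds it with probability $\sin^2((2r+1)\arcsin g^{-1/2})=1-o(1)$.

In all, the searches make
\[
rh\quad=\quad(\pi^2/8+o(1))\,m/t
\]
phase queries, each to a table of $gn$ bits held by Alice. The last message has $O(h\log(gn))\subseteq o((m/t)\log n)$ bits.

\paragraph{Part 1.}
We implement a query by superdense coding~\cite{BW92} on $\lceil\frac12\log(gn)\rceil$ EPR pairs. Bob applies the Pauli operator labelled by the queried position to his halves, and sends them. Alice applies the table entry as a phase in the Bell basis and returns them. Bob then undoes the Pauli operator. Each party sends $(\frac12+o(1))\log n$ qubits per query, which gives the stated total.

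\paragraph{Part 2.}
Let $L=\lceil n^\gamma t^2\log n\rceil$, and let $D$ be the least power of $4$ with $D\ge Lt^4$. Split the table into $\lceil gn/L\rceil$ segments of length at most $L$. Pad each segment $j$ with zeros to obtain a string $x^j$ indexed by $\mathbb Z_D$. For each query and each segment, the parties use a fresh shared state $D^{-1/2}\sum_{v_j}\ket{v_j}\ket{v_j}$.

To query position $u$ of segment $j_0$, Bob sends $s=u-v_{j_0}$ by superdense coding, as above. Alice applies the phase $\prod_j(-1)^{x^j[v_j+s]}$. She returns the message together with her copies of all the $v_j$. Bob undoes the Pauli operator, erases the duplicate copies, and adds $s$ to $v_j$ for every $j\ne j_0$.

The query acquires the phase $(-1)^{x^{j_0}[u]}$. Each register $j\ne j_0$ is left in the state $\xi_j=D^{-1/2}\sum_v(-1)^{x^j[v]}\ket v$. Register $j_0$ is left in the uniform superposition, which is within distance $2\sqrt{L/D}\le2/t^2$ of $\xi_{j_0}$. Distinct queries are orthogonal. So on any superposition of queries, the result is within $2/t^2$ of an ideal query tensored with the fixed state $\bigotimes_j\xi_j$. The searches are independent, and the analysis above involves only one of them. Its final state changes by at most $2r/t^2\in o(1)$.

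Bob sends $\frac12\log D=(\gamma/2+o(1))\log n$ qubits per query, as required. Alice sends at most $rh(gn/L+2)\log D\in o(mn^{1-\gamma})$ qubits in all.

\section{A Streaming Algorithm for Strings with Few Peaks}

We prove the upper bound in Theorem~\ref{th:dyck}, by combining the fingerprints of Ref.~\cite{MMN14} with Grover search.

A counter checks that the string is well formed when the two kinds of parentheses are identified. Assume that it is. Each parenthesis then has a partner, and the two have the same nesting depth, which we call their \emph{level}. There are at most $m$ maximal runs of opening parentheses, and as many of closing ones. Give a parenthesis of the first kind at level $l$ the weight $\xi^l$ if it opens and $-\xi^l$ if it closes. Parentheses of the second kind have weight $0$. We evaluate sums of weights at a random $\xi$ modulo a prime between $100N$ and $200N$. A polynomial of degree at most $N$ with a coefficient $\pm1$ vanishes at $\xi$ with probability at most $1/100$.

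If $T$ is below a suitable constant, one classical pass suffices. Keep a stack with one entry for each opening run. The entry holds a sum of weights and the number of parentheses of the run that are still open. Add the weight of each closing parenthesis to the top entry. When its count reaches zero, check that the sum is zero and remove the entry. A run contributes one pair to each of its levels, so a mismatch gives a coefficient $\pm1$. The space used is $O(m\log N)$.

For larger $T$, let $e_j$ be the position at which the $j$th closing run ends, and let $d_j$ be the depth just after it. Let $P_j$ be the total weight of the parentheses at positions up to $e_j$ and levels above $d_j$. These parentheses form complete pairs, so every $P_j$ vanishes for a string in \dyck(2). Conversely, suppose the first mismatched closing parenthesis lies in run $j$ and has level $l$. All other pairs of level $l$ counted in $P_j$ were closed in earlier runs. So the coefficient of $\xi^l$ in $P_j$ is $\pm1$.

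Split the tests $P_j(\xi)=0$ evenly into $g=\min\{m,\lfloor c'T^2\rfloor\}$ groups, for a small constant $c'$. Four passes check a group whose number is held in superposition. The first pass copies $(e_j,d_j)$ into a slot for each $j$ in the group. The second adds up $P_j(\xi)$ in each slot, after which we apply the phase $-1$ if some sum is non-zero. The third pass subtracts the same terms, and the fourth erases the pairs $(e_j,d_j)$. The counters for position, depth and run number depend only on the input, so they do not become entangled with the group number.

This implements a phase query in space $O(\lceil m/g\rceil\log N)$. Quantum search~\cite{BBHT98} detects a failing group with probability at least $9/10$ using $O(\sqrt g)$ queries. For small enough $c'$, these fit in $T$ passes.

\end{document}
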